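# Consistency of all stationary points of regularized kernel classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart proved that global minimizers of a regularized empirical risk are universally consistent for every admissible loss, convex or not. For a non-convex loss, however, algorithms usually deliver only local minimizers or approximate stationary points. We determine when the theorem extends to all such points. Under mild regularity assumptions, two conditions decide the question: the conditional risks must be quasi-convex, and the loss must increase at least at a logarithmic rate on the wrong side of the origin. If both hold, all approximate stationary points are strongly universally consistent for every universal kernel. If one fails, then for every continuously differentiable universal kernel and every vanishing regularization sequence, some distribution has inconsistent local minimizers.

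MSC Classification: 68T10, 62G20, 90C26

Key Words: Kernel methods, Non-convex losses, Local minimizers, Stationary points, Regularization, Universal consistency

## I Introduction

Let $X$ be a compact metric space and $Y:=\{-1,1\}$. Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a Borel probability measure $P$ on $X\times Y$. With $\operatorname{sign}0:=1$, a measurable $g:X\to\mathbb R$ has the risk $\mathcal R_P(g):=P(\operatorname{sign}g(x)\ne y)$ and the *excess risk*

$$\mathcal E_P(g):=\mathcal R_P(g)-\inf_{g'}\mathcal R_P(g').$$

A classifier is *universally consistent* if its excess risk tends to zero in probability for every $P$. It is *strongly* so if the convergence is almost sure.

We study decision functions $f+b$ obtained from the objective

$$J_{T,\lambda}(f,b):=\Omega(\lambda,\|f\|)+\frac1n\sum_{i=1}^nL\big(y_i,f(x_i)+b\big). \tag{1}$$

Here $f$ belongs to a reproducing kernel Hilbert space $H$, $L$ is a loss, and the standard regularizer is $\Omega(\lambda,t)=\lambda t^2$. The *problem without offset* is to minimize (1) over $H\times\{0\}$. The *problem with offset* is to minimize it over $H\times\mathbb R$.

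The main theorem of Steinwart [1, Thm. III.6] and its variants give universal consistency of global minimizers. They require a universal kernel, a sequence $\lambda_n$ that tends to zero slowly enough, and an *admissible* loss. Admissibility means that the minimizers of the conditional risk

$$C(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t)$$

have the sign of $2\alpha-1$. Convexity is not required. Without it, however, a descent method need not find a global minimizer, and the theorem does not apply to its output.

We show that global optimality can be replaced by approximate stationarity if $L$ has the following two properties.

**(C1)** For every $\alpha\in[0,1]$, the function $C(\alpha,\cdot)$ is quasi-convex, that is, its sublevel sets are intervals.

**(C2)** For some $c>0$ and both $y\in Y$, the function $z\mapsto L(y,-yz)-c\log(1+z)$ is nondecreasing on $[0,\infty)$.

We call an admissible loss with these properties *coherent*. Our two main results are as follows.

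- Suppose that $L$ is coherent and satisfies a mild regularity assumption, which we call tameness. Then all approximate stationary points of (1) have small excess risk, outside an event of exponentially small probability (Theorem III.4). The condition on $(\lambda_n)$ does not involve $L$. For the standard regularizer, $\lambda_n\to0$ and $n\lambda_n\to\infty$ suffice.
- Suppose that $L$ is admissible but not coherent, and that the kernel is differentiable along some arc, as the Gaussian kernel is. Then for every sequence $\lambda_n\to0$ there is a distribution with inconsistent local minimizers (Theorem III.10).

For tame losses and such kernels, coherence is therefore necessary and sufficient (Corollary III.11). The following examples illustrate it. The negative statements refer to universal kernels that are differentiable along an arc.

**Example I.1** Every convex admissible loss is tame and coherent. This covers the hinge, squared hinge, least squares, logistic and exponential losses, with or without offset. For these losses stationary points are global minimizers, so the interest of our results lies in the next examples.

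**Example I.2** The Cauchy loss $L(y,t):=\log(1+(1-yt)^2/\sigma^2)$ is non-convex, admissible and tame, and it satisfies (C2). The function $C(\alpha,\cdot)$ decreases on $(-\infty,-1]$ and increases on $[1,\infty)$. On $(-1,1)$ its derivative has the sign of

$$\frac{t(\sigma^2-1+t^2)}{\sigma^2+1-t^2}-(2\alpha-1).$$

The fraction is increasing if $\sigma\ge1$, and it is decreasing near $0$ if $\sigma<1$. Hence all stationary points are consistent for $\sigma\geq1$, while inconsistent local minimizers exist for $0<\sigma<1$.

**Example I.3** The sigmoid loss $1/(1+e^{yt})$ and the truncated hinge loss $\min\{2,\max\{0,1-yt\}\}$ have monotone conditional risks. They satisfy (C1), but they are bounded and so violate (C2). We shall see that their local minimizers can have excess risk arbitrarily close to $1$, although their global minimizers are consistent.

An arbitrarily small logarithmic term repairs the sigmoid loss. For $\kappa>0$ let

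$$L(y,t):=\frac1{1+e^{yt}}+\kappa\log(1+t^2).$$

The derivative of $C(\alpha,\cdot)$ has the sign of $8\kappa t\cosh^2(t/2)/(1+t^2)-(2\alpha-1)$. The first term is odd. For $t>0$ its logarithmic derivative is $\tanh(t/2)-(t^2-1)/(t+t^3)$. This is clearly positive for $t\le1$, and for $t\ge1$ it exceeds $\tanh(1/2)-1/3>0$. Thus $L$ is admissible and satisfies (C1). It is also tame and satisfies (C2).

**Example I.4** The losses $(\max\{0,1-yt\})^\sigma$ have consistent global minimizers for all $\sigma>0$ [1, Ex. I.9]. For $\sigma<1$ we have $C(1/2,0)=1>2^{\sigma-1}=C(1/2,\pm1)$, so (C1) fails. Hence consistency extends to all local minimizers exactly when $\sigma\ge1$.

The theory of [1] was complemented and sharpened by Zhang [2], by Bartlett, Jordan and McAuliffe [3], and by Steinwart and Christmann [4]. In particular, the condition $n\lambda_n\to\infty$ is known for standard convex losses. These works concern exact or approximate global minimizers. Among recent contributions, Schölpple, Liu and Steinwart [5] analyze descent methods for convex losses. Kalogridis [6] proves existence of minimizers for non-convex losses and rates for convex ones.

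The closest results on stationary points that we know are those of Loh [7], of Mei, Bai and Montanari [8], and of Foster, Sekhari and Sridharan [9]. They treat correctly specified linear or generalized linear models with a constrained parameter, in [9] with dimension-free bounds. Here $P$ is arbitrary and the norms of the decision functions may diverge. This is why the behaviour of $L$ at infinity matters. Auer, Herbster and Warmuth [10] constructed samples on which a single neuron has many local minima. Our converse concerns i.i.d. samples from one distribution, with a prescribed kernel and a prescribed regularization sequence.

We now outline the proofs. If $L$ is differentiable and $f$ is a critical point for the standard regularizer without offset, then differentiating in the direction $h-f$ gives

$$\lambda\|f\|^2+\frac1n\sum_{i=1}^nL'(y_i,f(x_i))\,\big(f(x_i)-h(x_i)\big)\le\lambda\|h\|^2,\qquad h\in H. \tag{2}$$

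We regard $L'(y,t)(t-h(x))$ as a new loss and let $h$ approximate the minimizer of the conditional risk. By (C1), the conditional mean of the new loss is essentially nonnegative. By (C2), it stays away from zero on the entire wrong half-line. Sign conditions of this kind are familiar from Minty's variational inequality [11] and from variational coherence [12], which suggested our terminology. The passage to the classification risk uses the absolute continuity argument of [1, Prop. III.4].

For the converse we use that functions in $H$ are almost affine on very small scales. If $L$ is not coherent, there is a three-point distribution on which an affine function is trapped with a wrong sign. We place small copies of it at the atoms of a discrete distribution. Baire's theorem then gives one distribution for which such traps are effective at infinitely many sample sizes.

Section II contains the definitions. Section III states the results and derives the theorems from several auxiliary statements, which are proved in Section IV.

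## II Preliminaries

We write $\overline{\mathbb R}:=[-\infty,\infty]$, $0\cdot\infty:=0$ and $\eta(x):=P(1|x)$. Empirical means are denoted by $\mathbb E_T$. For $E_g:=\{x:(2\eta(x)-1)g(x)\le0\}$ we have the standard bound

$$\mathcal E_P(g)\le\int_{E_g}|2\eta-1|\,dP_X. \tag{3}$$

Throughout, $k$ is a *universal* kernel: it is continuous, and its space $H$ is dense in $C(X)$. Let $B_H$ be the closed unit ball, $\Phi(x):=k(x,\cdot)$ and $K:=\max_x\|\Phi(x)\|$. By universality, the vectors $\Phi(x)$, $x\in X$, are linearly independent.

We call $k$ *differentiable along an arc* if there is a continuous injection $\gamma:[0,1]\to X$ such that $\Phi\circ\gamma$ is continuously differentiable. This holds if $X\subset\mathbb R^d$ contains a segment and $k$ is the restriction of a $C^2$-kernel on an open set [4, Sect. 4.3].

**Definition II.1** A function $\Omega:(0,\infty)\times[0,\infty)\to[0,\infty]$ is a *convex regularization function* if the following hold. Each $\Omega(\lambda,\cdot)$ is convex, lower semicontinuous, unbounded, zero at $0$ and finite at some positive point. Moreover, $\Omega(\lambda,t)\to0$ as $\lambda\to0$ for every $t$.

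We fix such a function. Both regularizers used in the examples of [1] are of this type. Put $\delta_\lambda:=\sup\{t:\Omega(\lambda,t)\le1\}$. Then $\delta_\lambda\to\infty$ as $\lambda\to0$, and convexity gives

$$\Omega(\lambda,t)\le t/\delta_\lambda\quad(t\le\delta_\lambda),\qquad\qquad \Omega(\lambda,t)\le a\ \Rightarrow\ t\le a\delta_\lambda\quad(a\ge1). \tag{4}$$

We abbreviate $\delta_n:=\delta_{\lambda_n}$.

**Definition II.2** Let $L:Y\times\overline{\mathbb R}\to[0,\infty]$ be continuous, and finite on $Y\times\mathbb R$. As in [1], $L$ is *admissible* if all minimizers of $C(\alpha,\cdot)$ on $\overline{\mathbb R}$ are positive for $\alpha>1/2$ and negative for $\alpha<1/2$. It is *coherent* if, in addition, (C1) and (C2) hold.

Let $t_\alpha\in\overline{\mathbb R}$ be the smallest minimizer of $C(\alpha,\cdot)$. The map $\alpha\mapsto t_\alpha$ is measurable, since $t_\alpha\le a$ holds exactly when $\inf_{t\le a}C(\alpha,t)=\inf_tC(\alpha,t)$, and both infima may be taken over rationals.

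For a locally Lipschitz loss, $\partial L(y,t)$ denotes the Clarke subdifferential in $t$ [13, Ch. 2]. It is a nonempty compact interval, and as a set-valued map it is locally bounded with closed graph. It lies in $(-\infty,0]$ if $L(y,\cdot)$ is nonincreasing near $t$. We define

$$V(y,t,s):=\min\{v\,(t-s):v\in\partial L(y,t)\},\qquad s,t\in\mathbb R.$$

This function is lower semicontinuous and satisfies

$$\limsup_{r\downarrow0}\frac{L(y,t+r(s-t))-L(y,t)}r\le-V(y,t,s). \tag{5}$$

**Definition II.3** A loss is *tame* if it is locally Lipschitz on $\mathbb R$ and

**(T1)** $\partial C(\alpha,t)=\alpha\,\partial L(1,t)+(1-\alpha)\,\partial L(-1,t)$ for all $\alpha\in[0,1]$ and $t\in\mathbb R$;

**(T2)** $\liminf_{yt\to\infty}V(y,t,0)\ge0$ for both $y\in Y$.

Condition (T1) holds if, near each $t$, one of the functions $L(\pm1,\cdot)$ is $C^1$ or both are convex [13, Sect. 2.3]. Condition (T2) holds if $\varphi(z):=L(y,yz)$ is nondecreasing or convex for large $z$. Indeed, if $\varphi$ is convex and nonincreasing there, then $z|v|\le2(\varphi(z/2)-\varphi(z))\to0$ for $v\in\partial\varphi(z)$. For a convex admissible loss, $\varphi$ has a negative right derivative at $0$, which gives (C2). This justifies Example I.1.

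The next definition is modelled on (2). It covers both problems, since $b=0$ is allowed.

**Definition II.4** Let $\tau\ge0$. A pair $(f,b)\in H\times\mathbb R$ is *$\tau$-stationary* for $J_{T,\lambda}$ if

$$\Omega(\lambda,\|f\|)+\mathbb E_T\,V\big(y,f(x)+b,h(x)\big)\le\Omega(\lambda,\|h\|)+\tau\qquad\text{for all }h\in H. \tag{6}$$

A *local minimizer* of either problem is a pair with finite objective that is optimal in some norm neighbourhood.

Finally, let $\mathcal H(n,\varepsilon)$ be the logarithm of the largest $\varepsilon$-covering number in $\ell_\infty^n$ of a set $\{(f(x_i))_{i\le n}:f\in B_H\}$. Our condition on the regularization sequence is

$$\lambda_n\to0\qquad\text{and}\qquad \mathcal H(n,\varepsilon/\delta_n)=o(n)\quad\text{for all }\varepsilon>0. \tag{7}$$

It results from the covering number conditions of [1] by deleting the factors that depend on the loss, and it is implied by them.

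For every kernel, (7) holds if $\lambda_n\to0$ and $\delta_n^2=o(n)$. Indeed, the dual Maurey–Carl inequality [14], [15] states that, with an absolute constant $c_1$,

$$\mathcal H\Big(n,\;c_1K\sqrt{j^{-1}\log(1+n/j)}\Big)\le j\log2,\qquad1\le j\le n,$$

and we may take $j=\lceil\beta n\rceil$ for arbitrarily small $\beta>0$. For the standard regularizer, $\delta_n^2=o(n)$ means $n\lambda_n\to\infty$.

## III Results

Subsection III.A provides the tools for the positive result, which is proved in Subsection III.B. Subsection III.C contains the converse and the characterization. Subsection III.D shows that the converse needs an assumption on the kernel.

### III.A Auxiliary results

We first relate Definition II.4 to the usual notions of a solution.

**Lemma III.1** *Let $L$ be locally Lipschitz. Every local minimizer of either problem is $0$-stationary. If $\Omega(\lambda,t)=\lambda t^2$, then for every pair $(f,b)$ and all $v_i\in\partial L(y_i,f(x_i)+b)$, the pair is $\tau$-stationary with*

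$$\tau=\frac1{4\lambda}\Big\|2\lambda f+\frac1n\sum_iv_i\Phi(x_i)\Big\|^2+\Big|\frac bn\sum_iv_i\Big|.$$

In particular, saddle points and all other critical points are $0$-stationary.

The next proposition replaces the usual calibration inequality. With $c$ from (C2), we extend $V$ by $V(y,y\infty,s):=0$ and $V(y,-y\infty,s):=c$. We also put

$$\Delta(\alpha):=c\,|2\alpha-1|\min\{1,|t_\alpha|\},$$

which is positive for $\alpha\ne1/2$.

**Proposition III.2** *Let $L$ be tame and coherent. Then $V$ is lower semicontinuous on $Y\times\overline{\mathbb R}\times\mathbb R$. For every $\theta>0$ there is an $R\ge1$ such that, with $s_\alpha$ the projection of $t_\alpha$ onto $[-R,R]$,*

$$\alpha V(1,t,s_\alpha)+(1-\alpha)V(-1,t,s_\alpha)\ge\Delta(\alpha)\,\mathbf 1_{\{(2\alpha-1)t\le0\}}-\theta \tag{8}$$

*for all $\alpha\in[0,1]$ and $t\in\overline{\mathbb R}$.*

Since (8) holds on the compact space $\overline{\mathbb R}$, we need concentration only for bounded functions. No bound on the offset is required.

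**Lemma III.3** *Assume (7). Let $\psi:X\times Y\times\mathbb R\to\mathbb R$ be bounded and measurable, and suppose that for some $m>0$*

$$|\psi(x,y,t)-\psi(x,y,t')|\le m\,|\arctan t-\arctan t'|.$$

*For all $a,\theta>0$ there is a $\gamma>0$ such that for all large $n$, with probability at least $1-e^{-\gamma n}$,*

$$\sup_{g\in a\delta_nB_H+\mathbb R}\big|\mathbb E_T\psi(x,y,g(x))-\mathbb E_P\psi(x,y,g(x))\big|\le\theta.$$

### III.B Consistency of stationary points

**Theorem III.4** *Let $k$ be universal, $\Omega$ a convex regularization function and $L$ tame and coherent. Assume (7). For every $P$ and $\varepsilon>0$ there are $\tau,\gamma>0$ such that for all large $n$, outside an event of probability at most $e^{-\gamma n}$,*

$$\mathcal E_P(f+b)\le\varepsilon\qquad\text{for every $\tau$-stationary pair $(f,b)$ of }J_{T,\lambda_n}.$$

*In particular, every classifier that returns $\tau_n$-stationary pairs with $\tau_n\to0$ is strongly universally consistent.*

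**Proof:** The finite measure $|2\eta-1|\,dP_X$ is absolutely continuous with respect to $\Delta(\eta)\,dP_X$. By (3), there is thus a $\theta\in(0,1]$ such that for all measurable $g$

$$\int_{E_g}\Delta(\eta)\,dP_X\le6\theta\quad\Longrightarrow\quad\mathcal E_P(g)\le\varepsilon. \tag{9}$$

Choose $R$ by Proposition III.2. Equip the compact space $Z:=\overline{\mathbb R}\times[-R,R]$ with the metric

$$d\big((t,s),(t',s')\big):=|\arctan t-\arctan t'|+|s-s'|.$$

By lower semicontinuity, $V\ge-B$ on $Y\times Z$ for some $B\ge0$. The functions

$$V_m(y,z):=\inf_{z'\in Z}\big(V(y,z')+m\,d(z,z')\big)$$

are bounded and $m$-Lipschitz. They satisfy $V_m\ge-B$ and increase pointwise to $V$.

Let $e_m(\alpha)$ be the supremum over $t\in\overline{\mathbb R}$ of

$$\Big(\Delta(\alpha)\mathbf 1_{\{(2\alpha-1)t\le0\}}-\theta-\alpha V_m(1,t,s_\alpha)-(1-\alpha)V_m(-1,t,s_\alpha)\Big)_+ .$$

Rational $t$ give the same supremum, so $e_m$ is measurable. For fixed $\alpha$, the displayed functions of $t$ are upper semicontinuous, and by (8) they decrease to zero. Dini's theorem gives $e_m(\alpha)\to0$. Since $e_m\le\sup\Delta+B$, we can fix $m$ with $\int e_m(\eta)\,dP_X\le\theta$.

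Continuous functions are dense in $L_1(P_X)$ and $k$ is universal. Hence there is an $h\in H$ with $\|h\|_\infty\le R$ and $m\int|h(x)-s_{\eta(x)}|\,dP_X\le\theta$. For every measurable $g:X\to\mathbb R$ we obtain

$$\int_{E_g}\Delta(\eta)\,dP_X\le\mathbb E_PV_m\big(y,g(x),h(x)\big)+3\theta. \tag{10}$$

Now put $\tau:=\theta$, and let $n$ be so large that $\Omega(\lambda_n,\|h\|)\le\theta$. Let $(f,b)$ be $\tau$-stationary and $g:=f+b$. Testing (6) with the zero function gives $\Omega(\lambda_n,\|f\|)\le B+1$. By (4), $\|f\|\le(B+1)\delta_n$. Testing (6) with $h$ and using $V_m\le V$ gives

$$\mathbb E_TV_m\big(y,g(x),h(x)\big)\le2\theta.$$

Apply Lemma III.3 with $\psi(x,y,t):=V_m(y,t,h(x))$ and $a:=B+1$. On the event of that lemma, the right side of (10) is at most $6\theta$ for all $\tau$-stationary pairs simultaneously. The first assertion follows from (9), and the second from the Borel–Cantelli lemma. ■

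**Remark III.5** The same proof recovers the consistency of global minimizers for an arbitrary admissible loss, under (7). Replace $V(y,t,s)$ by $L(y,t)-L(y,s)$, so that (6) becomes $J_{T,\lambda}(f,b)\le\inf_hJ_{T,\lambda}(h,0)+\tau$. Let $s_\alpha$ be the smallest minimizer of $C(\alpha,\cdot)$ on $[-R,R]$, and put

$$\Delta(\alpha):=\min_{(2\alpha-1)t\le0}C(\alpha,t)-C(\alpha,t_\alpha).$$

This function is bounded, and positive for $\alpha\neq1/2$. Inequality (8) holds with $C(\alpha,s_\alpha)-C(\alpha,t_\alpha)$ in place of $\theta$. By dominated convergence, the $P_X$-integral of this term at $\alpha=\eta(x)$ is at most $\theta$ for large $R$. The rest of the argument is unchanged.

For smooth losses, Theorem III.4 gives a consistent method that needs only $n$ gradient steps.

**Corollary III.6** *Let $L$ be tame and coherent, with $\beta$-Lipschitz derivative. Let $\Omega(\lambda,t)=\lambda t^2$, $\lambda_n\to0$ and $n\lambda_n\to\infty$. Starting anywhere in a fixed ball of $H$, perform $n$ gradient steps of size $1/(2\lambda_n+\beta K^2)$ on $J_{T,\lambda_n}(\cdot,0)$. Return the iterate with the smallest gradient norm. This classifier is strongly universally consistent.*

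### III.C Inconsistent local minimizers

The obstruction to consistency is a configuration of three points on a line.

**Definition III.7** Let $u_1,u_2,u_3$ be distinct reals, let $p_1,p_2,p_3>0$ have sum $1$, and let $\alpha_1,\alpha_2,\alpha_3\in[0,1]$. Put

$$G(w):=\sum_{i=1}^3p_i\,C(\alpha_i,w_i)\quad(w\in\overline{\mathbb R}^3),\qquad A:=\{(a+su_i)_{i\le3}:a,s\in\mathbb R\}.$$

Let $U\subset\{w:w_1<0\}$ be an open subset of $\overline{\mathbb R}^3$ that meets $A$ and does not contain $(-\infty,-\infty,-\infty)$. These data form a *trap* if

$$G(w)>G^*:=\inf_{U\cap A}G\qquad\text{for all }w\in\partial U\cap\overline A.$$

Closures and boundaries are taken in $\overline{\mathbb R}^3$.

By continuity, a trap satisfies $G\ge G^*$ on all of $\overline U\cap\overline A$.

Replacing $L(y,t)$ by $L(-y,-t)$ amounts to exchanging the two labels and changing the signs of $f$ and $b$. The next statement holds after this exchange, if necessary.

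**Proposition III.8** *Let $L$ be admissible.*

*(a) If (C1) fails, there is a trap with $\alpha_1=\alpha_2=\alpha_3>1/2$.*

*(b) If (C1) holds and (C2) fails, then for every $\varepsilon\in(0,1)$ there is a trap with $\alpha_1=1$ and $p_1=1-\varepsilon$.*

Now let $k$ be differentiable along an arc, which we identify with $[0,1]$. Fix a sequence $\lambda_n\to0$ and one of the two problems. Let $\pi_n(P,r)$ be the inner $P^n$-probability that $J_{T,\lambda_n}$ has a local minimizer with $\mathcal E_P(f+b)\ge r$.

Fix $\alpha>1/2$, and let $Q$ be a finitely supported distribution on $(0,1)\times Y$. An atom $z$ of $Q_X$ is *active* if $Q(1|z)=\alpha$. We write $m(Q)$ for the total mass of the active atoms. We say that $Q$ is *in general position* if the vectors $\Phi(z),\Phi'(z)$, taken over all atoms $z$, are linearly independent.

Given a trap with $\alpha_1=\alpha$ and a small $\xi>0$, define $Q^\xi$ as follows. Each active atom $z$, of mass $\mu$ say, is replaced by three atoms $z+\xi u_i$ with masses $\mu p_i$ and conditional probabilities $\alpha_i$. The other atoms are kept.

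**Lemma III.9** *Let $Q$ be in general position and $0<r<(2\alpha-1)p_1m(Q)$. There are $\xi_n\to0$ and, for large $n$, weakly open neighbourhoods $N_n$ of $Q^{\xi_n}$ such that $\inf_{P\in N_n}\pi_n(P,r)\to1$.*

**Theorem III.10** *Let $k$ be universal and differentiable along an arc. Let $\Omega$ be a convex regularization function and $\lambda_n\to0$. Suppose that $L$ is admissible but not coherent. Then for each of the two problems there are a distribution $P$ and an $r>0$ with*

$$\limsup_{n\to\infty}\pi_n(P,r)=1.$$

*If $L$ satisfies (C1), such a $P$ exists for every $r\in(0,1)$.*

**Proof:** Fix $\beta\in(0,1)$. In case (a) of Proposition III.8, let $\alpha:=\alpha_1$ and $p:=p_1$. In case (b), let $\alpha:=1$ and $p:=1-\beta$. In both cases, for every $\varepsilon>0$ there is a trap with

$$\alpha_1=\alpha,\qquad p_1\ge p,\qquad\sum_{i:\,\alpha_i\ne\alpha}p_i\le\varepsilon. \tag{11}$$

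Put $r:=(2\alpha-1)p(1-\beta)$. Let $\mathcal Q$ be the set of finitely supported distributions on $(0,1)\times Y$ with $m(Q)>1-\beta$. Its weak closure $\overline{\mathcal Q}$ is a nonempty compact metrizable space. For $l\in\mathbb N$ let $O_l$ be the weak interior of

$$\{P:\pi_n(P,r)\ge1-1/l\text{ for some }n\ge l\}.$$

We claim that $O_l\cap\overline{\mathcal Q}$ is dense in $\overline{\mathcal Q}$. Let $N$ be a weakly open set containing some $Q\in\mathcal Q$. After moving the atoms slightly, we may assume that $Q$ is in general position (Lemma IV.2). Choose $\varepsilon$ so small that $(1-\varepsilon)m(Q)>1-\beta$ and that $N$ contains every distribution within total variation distance $\varepsilon$ of $Q$. Take a trap satisfying (11).

As $\xi\to0$, the measures $Q^\xi$ converge weakly to a distribution within distance $\varepsilon$ of $Q$. Moreover, $m(Q^\xi)\ge(1-\varepsilon)m(Q)$. Hence $Q^{\xi_n}\in N\cap\mathcal Q$ for large $n$. By Lemma III.9, also $Q^{\xi_n}\in O_l$ for large $n$. This proves the claim.

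Baire's theorem now yields a $P\in\bigcap_lO_l$, which has the required property. In case (b), $r=(1-\beta)^2$ can be any number in $(0,1)$. ■

Theorem III.10 requires neither tameness nor the entropy condition in (7). It asserts that bad local minimizers exist, and it does not say that a particular algorithm finds them. Together with Lemma III.1 and Theorem III.4 it gives the characterization. A supremum over the empty set is understood to be $0$.

**Corollary III.11** *Let $k$ be universal and differentiable along an arc, $\Omega$ a convex regularization function and $L$ tame and admissible. Assume (7). For each of the two problems the following are equivalent.*

*(i) For every $P$, the supremum of the excess risk over all local minimizers tends to $0$ in outer probability.*

*(ii) For every $P$ and every sequence $\tau_n\to0$, the supremum of the excess risk over all $\tau_n$-stationary pairs tends to $0$ almost surely.*

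*(iii) $L$ satisfies (C1) and (C2).*

### III.D A non-differentiable kernel

The differentiability assumption cannot simply be removed from Theorem III.10, even on an interval.

**Proposition III.12** *Let $X=[0,1]$, $k(x,x')=e^{-|x-x'|}$, $\Omega(\lambda,t)=\lambda t^2$ and $L(y,t)=1/(1+e^{yt})$. Assume (7). Then for every $P$, the supremum of the excess risk over all critical points of $J_{T,\lambda_n}(\cdot,0)$ tends to $0$ almost surely.*

We do not determine for which other non-differentiable kernels coherence is necessary.

## IV Proofs

**Proof of Lemma III.1:** Let $(f,b)$ be a local minimizer, and let $h\in H$ satisfy $\Omega(\lambda,\|h\|)<\infty$. Consider the pairs $((1-r)f+rh,(1-r)b)$ for small $r>0$. By convexity, the regularizer increases by at most $r(\Omega(\lambda,\|h\|)-\Omega(\lambda,\|f\|))$. The objective does not decrease. Dividing by $r$ and using (5) gives (6) with $\tau=0$.

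For the second assertion put $D:=2\lambda f+\frac1n\sum_iv_i\Phi(x_i)$ and $\bar v:=\frac1n\sum_iv_i$. For every $h\in H$,

$$\begin{aligned}\lambda\|f\|^2-\lambda\|h\|^2+\frac1n\sum_iv_i\big(f(x_i)+b-h(x_i)\big)&=\langle D,f-h\rangle-\lambda\|f-h\|^2+b\bar v\\&\le\frac{\|D\|^2}{4\lambda}+|b\bar v|.\end{aligned}$$

This implies (6). ■

The following consequence of (C1) is used for both main theorems.

**Lemma IV.1** *Let $L$ be admissible and satisfy (C1). Then $C(\alpha,\cdot)$ is nonincreasing on $[-\infty,t_\alpha]$ and nondecreasing on $[t_\alpha,\infty]$. In particular, $L(1,\cdot)$ is nonincreasing on $[-\infty,0]$ and $L(-1,\cdot)$ is nondecreasing on $[0,\infty]$. Moreover, $\Psi(s,z):=L(-1,s)+L(1,z)$ satisfies*

$$\Psi(s,z)\ge\Psi(0,0)\qquad\text{for }-\infty\le z\le s\le\infty. \tag{12}$$

**Proof:** Quasi-convexity extends to $\overline{\mathbb R}$ by continuity. For $t<t'\le t_\alpha$ it gives

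$$C(\alpha,t')\le\max\{C(\alpha,t),C(\alpha,t_\alpha)\}=C(\alpha,t).$$

The other half-line is analogous. The statements on $L(\pm1,\cdot)$ are the cases $\alpha=1$ and $\alpha=0$.

Letting $\alpha$ tend to $1/2$ from either side shows that $0$ minimizes $C(1/2,\cdot)$. If $r$ is the point of $[z,s]$ closest to $0$, we therefore have $\Psi(s,z)\ge\Psi(r,r)\ge\Psi(0,0)$. ■

**Proof of Proposition III.2:** For real $t$ with $|t|>|s|$ we have

$$V(y,t,s)=(1-s/t)\,V(y,t,0). \tag{13}$$

By (C2), $V(y,t,0)\ge c|t|/(1+|t|)$ whenever $yt<0$. Together with (T2) and (13), this proves lower semicontinuity at $t=\pm\infty$.

By (T2), choose $R\ge1$ with $V(y,t,0)\ge-\theta$ for $yt\ge R$. The same bound then holds for both $y$ and all $|t|\ge R$. Let $W$ denote the left side of (8). For real $t$, condition (T1) gives

$$W=\min\{u\,(t-s_\alpha):u\in\partial C(\alpha,t)\}.$$

We first show that $W\ge-\theta$. This is clear for $t=\pm\infty$ and for $t=s_\alpha$. Let $s_\alpha<t<\infty$. If $t>t_\alpha$, then $C(\alpha,\cdot)$ is nondecreasing near $t$, so $W\ge0$. If $t\le t_\alpha$, then $s_\alpha=R<t$, and (13) gives $W\ge-\theta$. The case $t<s_\alpha$ is symmetric.

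It remains to show $W\ge\Delta(\alpha)$ when $\alpha\ne1/2$ and $(2\alpha-1)t\le0$. We treat $\alpha>1/2$, the other case being analogous. For $t=-\infty$ we have $W=\alpha c\ge\Delta(\alpha)$.

Let $-\infty<t\le0$, $v\in\partial L(1,t)$ and $w\in\partial L(-1,t)$. For every $\beta>1/2$ we have $t<t_\beta$. Thus (T1) and Lemma IV.1 give $\beta v+(1-\beta)w\le0$, and hence $v+w\le0$.

For $t<0$, condition (C2) gives $v\le-c/(1+|t|)$. For $t=0$, using $\beta<1/2$ also shows $v+w\ge0$. As $v$ and $w$ were arbitrary, $\partial L(1,0)$ is a singleton. The bound on $v$ therefore extends to $t=0$, by local boundedness and the closed graph property. In all cases,

$$\alpha v+(1-\alpha)w=(2\alpha-1)v+(1-\alpha)(v+w)\le-\frac{c(2\alpha-1)}{1+|t|}.$$

Since $s_\alpha>0$, we conclude that

$$W\ge c(2\alpha-1)\frac{s_\alpha+|t|}{1+|t|}\ge c(2\alpha-1)\min\{1,s_\alpha\}=\Delta(\alpha).\qquad■$$

**Proof of Lemma III.3:** We use Pollard's inequality [16, Thm. 29.1]. Suppose that a class of functions takes values in an interval of length $M$, and that its restriction to any $n$ points has a $\theta/8$-net of size $N$ in $\ell_\infty^n$. Then a deviation larger than $\theta$ occurs in the class with probability at most $8N\exp(-n\theta^2/(128M^2))$. Our class is separable in the supremum norm, so the event is measurable. It suffices to show $\log N=o(n)$.

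Put $\varepsilon:=\theta/(24m)$, and choose $r>0$ with $\pi/2-\arctan r\le\varepsilon$. For $\|f\|\le a\delta_n$, projecting $b$ onto $[-aK\delta_n-r,\,aK\delta_n+r]$ changes $\arctan(f+b)$ by at most $\varepsilon$. Taking $\varepsilon$-nets for $f$ and for this interval, we get

$$\log N\le\mathcal H\Big(n,\frac\varepsilon{a\delta_n}\Big)+\log\Big(1+\frac{aK\delta_n+r}\varepsilon\Big).$$

Evaluation at a point with $\|\Phi(x)\|=K$ maps $B_H$ onto $[-K,K]$. Hence $\log(K\delta_n)\le\mathcal H(n,1/\delta_n)$. By (7), both terms are $o(n)$. ■

**Proof of Corollary III.6:** The gradient of $J:=J_{T,\lambda_n}(\cdot,0)$ is Lipschitz with constant $\Lambda:=2\lambda_n+\beta K^2$. Each step from $f$ therefore lowers $J$ by at least $\|\nabla J(f)\|^2/(2\Lambda)$. Since $J\ge0$ and the initial values are uniformly bounded, the returned iterate satisfies $\|\nabla J(f)\|^2=O(1/n)$. By Lemma III.1 it is $O(1/(n\lambda_n))$-stationary, and Theorem III.4 applies. ■

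**Proof of Proposition III.8:** (a) There are $\alpha$ and reals $a<m<b$ with

$$C(\alpha,m)>\max\{C(\alpha,a),C(\alpha,b)\}.$$

This persists under small changes of $\alpha$. Exchanging the labels if necessary, we may assume $\alpha>1/2$. Write $C:=C(\alpha,\cdot)$, and choose $a<m_2<m_3<b$ with $C(m_2)>C(a)$ and $C(m_3)>C(b)$. Put

$$I_2:=\inf_{t\le m_2}C(t),\qquad I_3:=\inf_{t\ge m_3}C(t),\qquad\zeta:=\min\{C(m_2)-I_2,\;C(m_3)-I_3\}>0.$$

Take $(u_1,u_2,u_3):=(-D,0,1)$, where $D>0$ is so large that $m_2-D(m_3-m_2)\le-1$. The plane $A$ is then given by $w_1=(1+D)w_2-Dw_3$. Let all $\alpha_i$ equal $\alpha$, let $p_1:=p$ and $p_2:=p_3:=(1-p)/2$, and let

$$U:=\{w:w_1<0,\ w_2<m_2,\ w_3>m_3\}.$$

Every $w\in\overline U\cap\overline A$ has $w_1\le-1$. So every $w\in\partial U\cap\overline A$ has $w_2=m_2$ or $w_3=m_3$, and hence

$$G(w)\ge\tfrac{1-p}2\,(I_2+I_3+\zeta).$$

Choose reals $v_2<m_2$ and $v_3>m_3$ with $C(v_2)+C(v_3)<I_2+I_3+\zeta$. They determine a point $v\in U\cap A$. For small $p>0$, the value $G(v)$ is strictly below the last bound. This gives the trap.

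(b) We may assume that (C2) fails for $y=1$. The first point will carry a negative value $t$. Two light points with opposite labels will gain from lowering $t$ further. We show that their gain is at least logarithmic, and therefore exceeds the cost at the first point for a suitable $t$.

*Step 1: the gain.* By admissibility and continuity there are $0<s_0<z_0<\infty$ with $\ell_0:=\Psi(s_0,z_0)<\Psi(0,0)$. Fix $\ell_1\in(\ell_0,\Psi(0,0))$. By (12), the compact set $\{\Psi\le\ell_1\}\subset\overline{\mathbb R}^2$ lies in $\{s<z\}$. Hence there are $S\ge1$ and $d>0$ such that for real $s,z$

$$\Psi(s,z)\le\ell_1\quad\Longrightarrow\quad s\le S\ \text{ and }\ z-s\ge d. \tag{14}$$

For $t<0$ and $\rho>0$ define

$$F(t,\rho):=\min\Big\{\ell_1,\ \inf\{\Psi(s,z):s,z\in\mathbb R,\ z-s\le\rho(s-t)\}\Big\}.$$

Put $\rho_t:=d/(2(S-t))$ and $\Lambda:=2z_0S/(ds_0)>1$. By (14), $F(t,\rho_t)=\ell_1$. If $\rho\ge\Lambda\rho_t$, then $\rho\ge z_0/(s_0-t)$, because $(S-t)/(s_0-t)\le S/s_0$. In that case $(s_0,z_0)$ is feasible, and $F(t,\rho)\le\ell_0$.

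Let $t'<t<0$ be such that $q:=(S-t')/(S-t)\le e$. The sequence $\rho_t,q\rho_t,q^2\rho_t,\dots$ reaches or exceeds $\Lambda\rho_t$ within $(1+\log\Lambda)/\log q$ steps. One of its members $\rho$ therefore satisfies

$$F(t,\rho)-F(t,q\rho)\ge2c_0\log q,\qquad c_0:=\frac{\ell_1-\ell_0}{2(1+\log\Lambda)}.$$

For $s\le S$ we have $q(s-t)\le s-t'$. Together with (14), this gives $F(t',\rho)\le F(t,q\rho)$. Thus

$$F(t',\rho)\le F(t,\rho)-2c_0\log q. \tag{15}$$

The constant $c_0$ does not depend on $t$ or $t'$.

*Step 2: the cost.* Put $\kappa:=\varepsilon c_0/2$. If $z\mapsto L(1,-z)-\kappa\log(S+z)$ were nondecreasing on $[0,\infty)$, then (C2) would hold for $y=1$ with $c=\kappa/S$. So this function is not nondecreasing. By continuity and subdivision, we find $t'<t<0$ with $q\le e$ and

$$L(1,t')<L(1,t)+\kappa\log q. \tag{16}$$

Fix $\rho$ as in (15) for these $t',t$.

*Step 3: the trap.* Let

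$$(u_i):=(0,1,1+\rho),\qquad(p_i):=\big(1-\varepsilon,\tfrac\varepsilon2,\tfrac\varepsilon2\big),\qquad(\alpha_i):=(1,0,1),$$

and let $U:=\{w:w_1<t\}\setminus\{(-\infty,-\infty,-\infty)\}$. The plane $A$ is given by $w_3-w_2=\rho(w_2-w_1)$, and

$$G(w)=(1-\varepsilon)L(1,w_1)+\tfrac\varepsilon2\Psi(w_2,w_3).$$

Let $w\in\partial U\cap\overline A$. Either $w\in A$ and $w_1=t$, or $w_1\le t$ and $w_2=w_3=\pm\infty$. By the definition of $F$ and Lemma IV.1, in both cases

$$G(w)\ge(1-\varepsilon)L(1,t)+\tfrac\varepsilon2F(t,\rho). \tag{17}$$

By (15), there are reals $s,z$ with $z-s\le\rho(s-t')$ and $\Psi(s,z)<F(t,\rho)-c_0\log q$. Put $v_1:=s-(z-s)/\rho$, so that $v_1\ge t'$. We also have $v_1<t$, since otherwise $(s,z)$ would be feasible for $F(t,\rho)$. Hence $v:=(v_1,s,z)\in U\cap A$. Since $L(1,v_1)\le L(1,t')$, inequality (16) gives

$$G(v)<(1-\varepsilon)L(1,t)+\kappa\log q+\tfrac\varepsilon2F(t,\rho)-\tfrac\varepsilon2c_0\log q.$$

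The right side equals that of (17), so we have a trap. ■

The next lemma shows that general position can be achieved by arbitrarily small perturbations.

**Lemma IV.2** *Let $k$ be universal and differentiable along the arc $[0,1]$. Any nonempty open intervals $I_1,\dots,I_M\subset(0,1)$ contain points $z_l\in I_l$ such that the $2M$ vectors $\Phi(z_l),\Phi'(z_l)$ are linearly independent.*

**Proof:** We choose the points successively. Let $\Pi$ be the orthogonal projection onto the complement of the span of the vectors chosen so far. The image under $\Phi$ of any nonempty open interval spans an infinite-dimensional space. Hence $\Pi\Phi$ has no zero on some open subinterval $I$ of $I_l$.

If $\Pi\Phi'(z)$ were a multiple of $\Pi\Phi(z)$ for all $z\in I$, then $\Pi\Phi/\|\Pi\Phi\|$ would be constant on $I$. Then $\Phi(I)$ would lie in a finite-dimensional space, which is impossible. So $\Pi\Phi(z_l)$ and $\Pi\Phi'(z_l)$ are independent for some $z_l\in I$. ■

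**Proof of Lemma III.9:** *Step 1: the scale.* There is a positive nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$\|\Phi(z+\xi u_i)-\Phi(z)-\xi u_i\Phi'(z)\|\le\xi\,\omega(\xi)$$

for all atoms $z$, all $i$ and all small $\xi$. Put $\xi_n:=\min\{\delta_n^{-1/2},\ \delta_n^{-1}\omega(\delta_n^{-1/2})^{-1/2}\}$. Then

$$\xi_n\to0,\qquad\delta_n\xi_n\to\infty,\qquad\delta_n\xi_n\,\omega(\xi_n)\to0. \tag{18}$$

*Step 2: the neighbourhoods.* For large $n$, enumerate the atoms of the marginal of $Q^{\xi_n}$ as $x_{n,j}$. The index $j$ is either an inactive atom of $Q_X$ or a pair $(z,i)$ with $z$ active. The weights $q_{j,y}:=Q^{\xi_n}(\{(x_{n,j},y)\})$ do not depend on $n$.

Choose disjoint open sets $B_{n,j}\subset X$ containing $x_{n,j}$ on which $\|\Phi(x)-\Phi(x_{n,j})\|\le\delta_n^{-2}$. The sets $B_{n,j}\times\{y\}$ with $q_{j,y}>0$ are called *cells*. Let $N_n$ consist of all $P$ that give each cell a mass larger than $q_{j,y}-n^{-2}$. This is a weakly open neighbourhood of $Q^{\xi_n}$. For $P\in N_n$, each cell has mass $q_{j,y}+O(n^{-2})$, and the complement of the cells has mass $O(n^{-2})$.

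Call a sample *typical* if all its points lie in cells and each cell's relative frequency is within $n^{-1/3}$ of $q_{j,y}$. By the union bound and Chebyshev's inequality, the probability of a typical sample tends to $1$ uniformly over $P\in N_n$.

Let $E_n$ be the union of the sets $B_{n,(z,1)}$ over the active atoms $z$. We shall prove the following.

*Claim.* For large $n$, every typical sample has a local minimizer with $f+b<0$ on $E_n$.

The lemma follows from the claim. Indeed, changing the decision on $E_n$ to $+1$ shows that, for $P\in N_n$ and large $n$,

$$\mathcal E_P(f+b)\ge P(E_n\times\{1\})-P(E_n\times\{-1\})=(2\alpha-1)p_1m(Q)+O(n^{-2})\ge r.$$

Suppose that the claim fails for typical samples $T_n$ along an infinite set of $n$. All limits below are taken along this set. Put

$$\Gamma(w):=\sum_{j,y}q_{j,y}L(y,w_j),\qquad\Gamma^*:=m(Q)\,G^*+\sum_{z\text{ inactive}}Q_X(\{z\})\inf_tC\big(Q(1|z),t\big).$$

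If $\|f_n\|=O(\delta_n)$, the oscillation of $f_n$ on each $B_{n,j}$ tends to zero. For such $f_n$ and any $b_n\in\overline{\mathbb R}$, continuity of $L$ gives

$$f_n(x_{n,j})+b_n\to w_j\in\overline{\mathbb R}\ \text{ for all }j\quad\Longrightarrow\quad\mathbb E_{T_n}L\big(y,f_n(x)+b_n\big)\to\Gamma(w). \tag{19}$$

*Step 3: a constrained problem.* Let $\mathcal F_n$ be the set of pairs $(f,b)$ such that $(f(z+\xi_nu_i)+b)_{i\le3}\in\overline U$ for every active $z$. Here $b=0$ in the problem without offset, and $b\in\overline{\mathbb R}$ in the problem with offset.

Take $v=(a+su_i)_i\in U\cap A$, and arbitrary reals $a_z$ for the inactive atoms. Put $a_z:=a$ for the active atoms. By general position there are $f^0,f^1\in H$ such that, at every atom $z$,

$$f^0(z)=a_z,\qquad f^1(z)=0,\qquad\langle f^1,\Phi'(z)\rangle=s.$$

The function $f^0+f^1/\xi_n$ equals $a_z$ at each inactive atom. Its value at $z+\xi_nu_i$ tends to $v_i$ for each active $z$. With offset $0$, it thus belongs to $\mathcal F_n$ for large $n$. Its norm is $o(\delta_n)$ by (18), so its regularization term tends to zero by (4). Applying (19) and optimizing over $v$ and the $a_z$ gives

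$$\limsup_n\ \inf_{\mathcal F_n}J_{T_n,\lambda_n}\le\Gamma^*. \tag{20}$$

For large $n$ the infimum is attained at some $(f_n,b_n)$. To see this, note that a minimizing sequence is bounded in $H$ by (4). A subsequence converges weakly in $H$, and hence pointwise, with offsets converging in $\overline{\mathbb R}$. The constraints and the empirical risk pass to the limit, and the regularizer is weakly lower semicontinuous. By (20) and (4), we have $\|f_n\|=O(\delta_n)$.

*Step 4: the constraints are not binding.* Pass to a subsequence along which $f_n(x_{n,j})+b_n\to w_j$ for all $j$. For an active atom $z$, write $w^z:=(w_{(z,i)})_{i\le3}$. Clearly $w^z\in\overline U$. By (18),

$$f_n(z+\xi_nu_i)=f_n(z)+\xi_nu_i\langle f_n,\Phi'(z)\rangle+o(1),$$

so $w^z\in\overline A$ as well. Hence $G(w^z)\ge G^*$.

On the other hand, (19) and (20) give $\Gamma(w)\le\Gamma^*$. This forces $G(w^z)=G^*$ for every active $z$. By the definition of a trap, $w^z\in U$.

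Since $U$ is open, all triples $(f_n(z+\xi_nu_i)+b_n)_i$ lie in $U$ for large $n$. The set $U$ contains neither constant infinite triple, so $b_n$ is finite. Point evaluations are continuous, so $\mathcal F_n$ contains a norm neighbourhood of $(f_n,b_n)$. This pair is therefore a local minimizer of the unconstrained problem.

Finally, $w^z_1<0$, and the oscillation of $f_n$ on $B_{n,(z,1)}$ tends to zero. Hence $f_n+b_n<0$ on $E_n$ for large $n$. This contradicts the choice of $T_n$ and proves the claim. ■

**Proof of Proposition III.12:** Here $H$ is the Sobolev space $W_2^1([0,1])$ with the inner product

$$\langle f,g\rangle=\tfrac12\Big(f(0)g(0)+f(1)g(1)+\int_0^1(fg+f'g')\,dx\Big),$$

as an integration by parts shows. Put $\varrho(t):=e^t/(1+e^t)^2$. A critical point $f$ satisfies

$$2\lambda_n\langle f,g\rangle=\mathbb E_T\big[y\,\varrho(f(x))\,g(x)\big]\qquad\text{for all }g\in H. \tag{21}$$

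Since $|t|\varrho(t)\le1$, the choice $g=f$ gives $\|f\|\le\delta_n$.

Let $\theta>0$. Choose a $C^1$-function $\chi:[0,1]\to(0,1]$ with $\int|\chi^2-\mathbf 1_{\{\eta>1/2\}}|\,dP_X\le\theta$, and put $m:=\|\chi'/\chi\|_\infty^2$. For $g:=\chi^2e^{-f}\in H$ we have $fg\le1$ and

$$fg+f'g'=e^{-f}\big(\chi^2f+2\chi\chi'f'-\chi^2f'^2\big)\le\chi^2e^{-f}(f+m)\le e^m.$$

Thus (21) yields

$$\mathbb E_T\,\frac{y\,\chi(x)^2}{(1+e^{f(x)})^2}\le\lambda_n(2+e^m).$$

Lemma III.3 applies to $\psi(x,y,t):=y\chi(x)^2(1+e^t)^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $n$, every critical point satisfies

$$\int_{\{\eta>1/2\}}\frac{2\eta-1}{(1+e^{f})^2}\,dP_X\le3\theta.$$

The integral of $2\eta-1$ over $\{\eta>1/2,\ f\le0\}$ is therefore at most $12\theta$. Exchanging the labels gives the same bound for the integral of $1-2\eta$ over $\{\eta<1/2,\ f\ge0\}$. Since $\theta$ was arbitrary, the assertion follows from (3). ■
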